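# Unperturbed Trial and Error Learning Is Critical in the Collision Game at Full Load

Claude

*Autonomous unpublished manuscript*

## Abstract

In Trial and Error Learning (TEL), a satisfied player who suffers a collision becomes watchful, and turns discontent only if a second collision follows at once. We ask whether this delay is enough to stop discontent from spreading. We consider $K$ players on $N=K+s$ resources, with $s$ fixed and $N$ large, and assume that a discontent player always accepts a collision-free resource. We prove that the unperturbed dynamics of TEL is then exactly critical. From the all-discontent state, it reaches a collision-free allocation in mean time $N\ln N/(2s+2)+c_sN+o(N)$, with $c_s$ explicit and Gaussian fluctuations, after order $N^{3/2}$ trials on average. In a family of unperturbed controllers containing TEL, a single number $R$ decides whether the mean time is linear ($R<1$), of order $N\ln N$ ($R=1$, as for TEL) or at least exponential ($R>1$). Criticality also appears in the stationary regime of perturbed TEL, when the perturbation tends to zero before $N$ tends to infinity. For $N=K$, given that some player is discontent, exactly $n$ are with limiting probability $6/(\pi^2n^2)$.

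## I. Introduction

Payoff-based learning lets players share resources when each observes only its own utility. Two standard schemes are Trial and Error Learning (TEL) [2], [3] and Optimal Distributed Learning (ODL) [4]. Their analysis starts from an unperturbed process and studies rare transitions between its recurrence classes. For a fixed number of players, the time the unperturbed process needs to calm down is a constant, and it plays no role in that analysis.

The number of players does matter in applications. The performance of TEL in channel allocation was estimated in [5]. Gaveau, Le Martret and Assaad [1] then built reduced Markov chains for TEL and ODL in the collision game, and observed numerically that TEL scales much better. Their chain for TEL holds at most one discontent player, and they attribute a residual error to this restriction. This suggests a question: *does the watchful mood actually keep discontent from spreading, and how long does discontent last?*

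The two extreme behaviors are understood. If players leave after every collision, as in unperturbed ODL, the mean convergence time is exponential when $N=K$ [6, Prop. 4.1]. If they never leave, as in Musical Chairs [7], the number of unsettled players only decreases. Sharp scaling laws for a related acquisition process are given in [8].

The intermediate rule of TEL also appears in the protocol CSMA/E2CA [9], which builds on the stickiness of [10] and is evaluated there by simulation. To our knowledge, the asymptotic convergence time of this rule has not been determined. Extinction times of critical epidemics are well studied [11], [12], but the rates in those models are linear near zero, and here they are quadratic.

This work makes three contributions. First, we obtain sharp asymptotics and a central limit theorem for unperturbed TEL with a fixed number of spare resources, under the acceptance hypothesis of [1]. Second, we classify a family of watchful controllers and show that TEL lies on the boundary between linear and exponential time. Third, we compute the stationary law of the number of discontent players of perturbed TEL, in the limit of vanishing perturbation followed by many players. The proofs combine a quadratic Lyapunov function with the classical method of perturbed test functions [13].

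Section II presents the model and Section III the results. Sections IV to VI contain the proofs, with two computations deferred to the appendices. Section VII compares the results with [1], and Section VIII concludes.

## II. Model

At each iteration, each of $K$ players selects one of $N=K+s$ resources, where $s\ge0$. Its utility is 1 if it is alone on that resource and 0 otherwise. We write $\nu=s+1$.

### A. TEL

Each player has a mood, a benchmark resource and a benchmark utility $\bar u$. Let $u$ be the utility received and $\epsilon>0$ the perturbation.

- A *content* player experiments with probability $\epsilon$ on a uniformly chosen other resource. It stays content and, if $u>\bar u$, adopts the new resource and utility with probability $\epsilon^\kappa$, where $0<\kappa<1/2$. If it does not experiment, it plays its benchmark and becomes hopeful, content or watchful according as $u>\bar u$, $u=\bar u$ or $u<\bar u$.
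- A *hopeful* player plays its benchmark. It becomes content with benchmark utility $u$ if $u\ge\bar u$, and watchful otherwise.
- A *watchful* player plays its benchmark. It becomes hopeful, content or discontent according as $u>\bar u$, $u=\bar u$ or $u<\bar u$.
- A *discontent* player tries a uniformly chosen resource. If it accepts the outcome, it becomes content with that resource and utility as benchmarks.

We keep the acceptance probabilities of [1, Hypothesis 1].

**Hypothesis 1.** A discontent player accepts with probability 1 if $u=1$, and with probability $\epsilon^{1/(2K)}$ if $u=0$.

The *unperturbed process* is the limit of these rules as $\epsilon\to0$.

### B. Watchful controllers

**Definition 1.** A *watchful controller* is given by $\beta\in(0,1]$ and $q_1,\dots,q_m\in[0,1]$. Players are discontent or *settled*. Settled players hold distinct resources and always play them. Each is content, or watchful of some age $k\in\{1,\dots,m\}$. At each iteration:

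- A discontent player tries a uniformly chosen resource. If it is alone there, it settles with probability $\beta$ and becomes content.
- A settled player is *hit* if a discontent player tries its resource. A hit player of age $k$ turns discontent with probability $q_k$. Every other hit player becomes watchful of age 1.
- A watchful player who is not hit ages by one, or becomes content if its age was $m$. A content player who is not hit stays content.

We set
$$r_k=\frac{q_k}{\beta},\qquad R=\sum_k r_k,\qquad \theta=\beta+\sum_k kr_k,\qquad b=\sqrt{2N/\theta}.$$

Unperturbed TEL, started with all players discontent, is the controller $m=q_1=\beta=1$. It has $R=1$ and $b=\sqrt N$. The same controller describes CSMA/E2CA when each station is assumed to transmit once per round. Musical Chairs has $R=0$.

### C. Markov chain representation and performance metrics

Let $D$ be the number of discontent players and $W_k$ the number of watchful players of age $k$. Then $(D,W_1,\dots,W_m)$ is a Markov chain, and $D+s$ resources are free. The two metrics are the convergence time and the number of trials,
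$$T=\min\{t:D_t=0\},\qquad M=\sum_{t<T}D_t .$$
No collision occurs after time $T$.

## III. Results

The controller is fixed and $N\to\infty$. The number $s$ is fixed too, except in Theorem 2(ii). Let $\gamma$ be Euler's constant and $\Psi$ the digamma function. For $R\le1$, define
$$w_j=\binom{j+s-1}{s},\qquad a_n=\frac1{n^2\binom{n+s}{s}},\qquad g_j=w_j\sum_{i\ge j}R^{\,i-j}a_i .$$

**Theorem 1.** *Let $R=1$, and let all players start discontent. Then*
$$\mathbb E T=\frac{N}{\beta\nu}\Big(\ln b+\gamma+\frac1\nu+\frac12\Psi\Big(\frac\nu2\Big)+o(1)\Big),\tag{1}$$
$$\mathbb E M=\Big(\frac{\pi\,\Gamma(\nu/2)}{4\,\Gamma((\nu+1)/2)}+o(1)\Big)\frac{Nb}{\beta},\tag{2}$$
$$\sqrt{\frac{\nu^3}{\ln N}}\Big(\frac{\beta T}{N}-\frac{\ln N}{2\nu}\Big)\longrightarrow\mathcal N(0,1)\quad\text{in law}.\tag{3}$$
*Formulas (1) and (2) also hold for the maxima of $\mathbb ET$ and $\mathbb EM$ over the initial states of the chain.*

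**Theorem 2.** *Let all players start discontent.*

*(i) If $R<1$, then $\mathbb ET=(N/\beta)\big(\sum_{j\ge1}g_j+o(1)\big)$, the sum is finite, and $\mathbb EM=O(N\ln N)$.*

*(ii) If $R>1$, there are $\eta,c>0$ such that, for large $N$ and all $0\le s\le\eta^2N$,*
$$\Pr\{D_t\ge\eta N\text{ for all }t\le e^{cN}\}\ge1-e^{-cN}.$$

**Theorem 3.** *Let $\Pi_\epsilon$ be a stationary distribution of TEL under Hypothesis 1. For every $n\ge1$,*
$$\lim_{K\to\infty}\lim_{\epsilon\to0}\frac{\Pi_\epsilon(D=n)}{K^2\epsilon^2}=a_n,\qquad \lim_{K\to\infty}\lim_{\epsilon\to0}\frac{\Pi_\epsilon(D\ge1)}{K^2\epsilon^2}=\sum_{i\ge1}a_i .$$

The intuition for TEL is as follows. About $D$ players are watchful, and each is hit again with probability about $D/N$. So about $D^2/N$ players leave per iteration, while about $D(D+s)/N$ settle. The leading terms cancel.

Small changes to the controller therefore have large effects. If a watchful player forgives the second collision with any fixed positive probability, the mean number of trials drops from order $N^{3/2}$ to $O(N\ln N)$. If instead a successful discontent player hesitates with any fixed positive probability, the time becomes exponential. This is the case for the unperturbed process of the variant ITEL [14], which caps acceptance at a constant $c_F<1$, when only utility 1 is accepted in the limit.

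## IV. Global behavior of the Markov chain

### A. One iteration

A prime denotes the value after one iteration, and one-step expectations are conditional on the current state. Let $S$ be the number of players who settle and $B$ the number who turn discontent. Let $H$ be the number of hit players and $H_k$ the number of these with age $k$. With $X=B-S$,
$$D'=D+X,\qquad W_1'=H-B,\qquad W_{k+1}'=W_k-H_k .$$
Put $p=1-(1-1/N)^D$ and $Y=\sum_k r_kW_k$. Then
$$\mathbb EB=\beta pY,\quad \mathbb ES=\beta\frac{D(D+s)}N\Big(1-\frac1N\Big)^{D-1},\quad \mathbb EH=(K-D)p,\quad\mathbb EH_k=W_kp.\tag{4}$$

Let $U=\max(D,W_1,\dots,W_m)$. Since $H\le D$,
$$U'\le2U,\qquad U_t\le\max(D_{t-m},\dots,D_t)\quad(t\ge m).\tag{5}$$
From the all-discontent state, the second bound holds for all $t$, with negative indices omitted.

Let $J$ be $D$ minus the number of content players hit, and let $J_t$ be its value in the iteration leading to time $t$. Put $Z_k=D-W_k$ and $Z=\sum_k r_kZ_k=RD-Y$. We have $B+S\le J$, $H_k\le J$ and $D-J\le W_1'\le D$. Hence
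$$|X|\le J,\qquad |Z_1'|\le2J,\qquad|Z_{k+1}'|\le|Z_k|+2J.\tag{6}$$

Reveal the trials one by one. A trial contributes to $J$ only if its resource is free, held by a watchful player, or already tried. Therefore
$$J\text{ is stochastically dominated by a binomial variable of mean at most }\lambda=\frac{D((m+2)U+s)}N.\tag{7}$$
In particular $\Pr\{J\ge y\}\le(e\lambda/y)^y$ for $y\ge\lambda$.

We use McDiarmid's inequality [15]: if a function of independent variables changes by at most $c_i$ with the $i$th variable, each of its one-sided deviations of size $y$ from the mean has probability at most $\exp(-2y^2/\sum c_i^2)$.

Let $d=D/N$ and $s\le N/100$. The number of discontent players alone on a free resource has mean at most $D(d+s/N)e^{-d+1/N}$, which is at most $0.4D$ for large $N$. One trial changes this number by at most 2, so
$$\Pr\{D'<D/2\}\le e^{-D/200}.\tag{8}$$

### B. A Lyapunov function for $R\le1$

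Let $A_k=\sum_{j\ge k}r_j$ and
$$V=D+\frac{\beta}{2N}\sum_kA_kW_k^2.$$

**Lemma 1.** *If $R\le1$, then*
$$\mathbb EV'-V\le-\beta\Big((1-R)\frac{D^2}{3N}+R\frac{D^3}{80N^2}\Big).\tag{9}$$
*Uniformly in the initial state, $\mathbb ET=O(N^3)$ and $\mathbb EU_t=O(N/\sqrt{t+1})$. If $R<1$, then $\mathbb EU_t=O(N/(t+1))$.*

*Proof.* If $D=0$, then $V'\le V$. Let $D\ge1$. Using $W_1'\le H$, $W_{k+1}'\le W_k$ and $pW_k\le Np^2/2+W_k^2/(2N)$, we get
$$\mathbb EV'-V\le\beta pY-\mathbb ES+\frac\beta{2N}\Big(R\,\mathbb EH^2-\sum_kr_kW_k^2\Big)\le\frac{\beta R}2\Big(Np^2+\frac{\mathbb EH^2}N\Big)-\mathbb ES.$$

Let $\delta=1-(1-1/N)^{D-1}$, so that $\delta\le\min(d,1-1/e)$. By convexity,
$$p=\frac1N\sum_{i=0}^{D-1}(1-1/N)^i\le d(1-\delta/2).$$
Also $\mathbb EH^2\le D\,\mathbb EH\le N^2d(1-d)p$. Thus $Np^2+\mathbb EH^2/N$ is at most $Nd^2$ times
$$\Big(1-\frac\delta2\Big)^2+(1-d)\Big(1-\frac\delta2\Big)=2(1-\delta)+\frac\delta2-d+\frac{\delta^2}4+\frac{d\delta}2\le2(1-\delta)-\frac d{40}.$$
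The last step uses $\frac34(1-1/e)<\frac12-\frac1{40}$. Since $\mathbb ES\ge\beta Nd^2(1-\delta)$ and $1-\delta\ge1/3$, inequality (9) follows.

The right side of (9) is at most $-\beta D^3/(80N^2)$, and $D\le V\le 3U/2$. Summing over $t<T$ gives $\mathbb ET=O(N^3)$.

Let $v_t=\mathbb EV_t/N$, which is nonincreasing and at most $3/2$. Take $\alpha=2$, or $\alpha=1$ if $R<1$. Sum (9) over the times $t,\dots,t+m$, and apply (5) and Jensen's inequality. For some $c>0$,
$$v_t-v_{t+m+1}\ge c\,v_{t+m+1}^{1+\alpha}.$$
So $v_t^{-\alpha}$ increases by at least a positive constant every $m+1$ iterations, and $v_t=O((t+1)^{-1/\alpha})$. The bounds on $\mathbb EU_t$ follow from (5). ∎

### C. Proof of Theorem 2(ii)

Let $\eta\le1/10$ be a small constant and $C_1=6((m+2)4^{2m+1}+1)$. Call an iteration that starts with $D\ge\eta N$ *atypical* if one of the following holds:

- $D'<D/2$;
- $U\le2^{2m+1}\eta N$ and $J>C_1\eta^2N$;
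- $X<\mathbb EX-\eta^3N$.

Each event has conditional probability $e^{-\Omega(N)}$. The first two are covered by (8) and (7). For the third, write $X$ as a function of the $D$ trials and one independent coin per resource. Each variable changes $X$ by at most 2, so McDiarmid's inequality applies. For small $c$, no atypical iteration occurs up to time $e^{cN}$, with probability at least $1-e^{-cN}$.

On this event we prove $D_t\ge\eta N$ by induction. If $D_t\ge2\eta N$, then $D_{t+1}\ge\eta N$.

Otherwise $D_{t-i}<2^{i+1}\eta N$ for all $i\le t$. As $D_0\ge N/2$, this forces $t>2m$ when $\eta$ is small. By (5), the last $m$ iterations started with $U\le2^{2m+1}\eta N$, so they had $J\le C_1\eta D_t$. By (6), $W_k\ge(1-2mC_1\eta)D$ at time $t$. Moreover $p\ge(1-\eta)D/N$ and $s\le\eta D$. For small $\eta$, (4) gives
$$\mathbb EX\ge\beta\frac{D^2}N\big(R(1-\eta)(1-2mC_1\eta)-1-\eta\big)\ge\frac{\beta(R-1)}2\eta^2N\ge\eta^3N.$$
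Hence $D_{t+1}\ge D_t$. ∎

## V. Reducing the Markov chain to one dimension

From now on $R\le1$ and $s$ is fixed. Put $\Lambda=\ln N$ and $L=\sqrt N\Lambda$. The symbol $\tilde O$ hides constants and powers of $\Lambda$, and all estimates are uniform in the state. By (7),
$$\Pr\{J>\Lambda^7\}\le N^{-10}\qquad\text{whenever }U\le2\sqrt N\Lambda^3.\tag{10}$$

### A. The initial phase

Call a state *balanced* if $U\le2^mL$ and $|Z_k|\le2k\Lambda^7$ for all $k$. Let $\sigma=m+\min\{t:U_t\le L\}$.

**Lemma 2.** *From any initial state,*
$$\mathbb E\sigma=O(N/\Lambda^2),\qquad\mathbb E\sum_{t<\sigma}D_t=O(N^{3/2}/\Lambda),$$
*and the state at time $\sigma$ is balanced with probability $1-O(N^{-10})$. From the all-discontent state, we also have $D_\sigma\ge2^{-2m-1}L$ with probability $1-O(N^{-10})$.*

*Proof.* By Lemma 1 and Markov's inequality, there is $t_1=O(N/\Lambda^2)$ such that each block of $t_1$ iterations ends with $U\le L$ with conditional probability at least $1/2$. By the same lemma, a block contains $O(N\sqrt{t_1})$ trials on average. This gives the two expectations. Balance follows by applying (5), (10) and (6) to the last $m$ iterations.

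From the all-discontent state, $U_{\sigma-m-1}>L$. By (5), $D_t>L$ for some $t$ with $\sigma-2m-1\le t<\sigma$. If $D_\sigma<2^{-2m-1}L$, some iteration before $\sigma$ therefore started with $D\ge2^{-2m-1}L$ and more than halved it. By (8), this has probability at most $\mathbb E\sigma\cdot e^{-\Omega(L)}$. ∎

### B. The main phase

Restart the clock at a balanced state. Let $\tau$ be the first time $t$ at which $D_t=0$, or $D_t>\sqrt N\Lambda^3$, or $t\ge1$ and $J_t>\Lambda^7$. By (6), the states visited before $\tau$ lie in
$$\mathcal G=\{1\le D\le\sqrt N\Lambda^3,\ |Z_k|\le2k\Lambda^7\text{ for all }k\}.$$
In $\mathcal G$ we have $U=\tilde O(D)$ and $D^2/N=\tilde O(1)$. The factorial moments of the binomial in (7) then give, for each fixed $i\geq1$,
$$\mathbb EJ^i=\tilde O(D^2/N),\qquad\mathbb E[J^i\mathbf 1_{J\ge2}]=\tilde O(D^4/N^2).\tag{11}$$

**Lemma 3.** *From a balanced state,*
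$$\Pr\{\tau<T\}=O(\Lambda^{-2}),\qquad \mathbb E\sum_{t<\tau}\frac{|Z(t)|}{D_t}=\tilde O\big(1+N^{-1/2}\,\mathbb E\tau\big),$$
*where $Z(t)$ is the value of $Z$ at time $t$.*

*Proof.* The nonnegative supermartingale $V\ge D$ starts at $O(L)$. It therefore exceeds $\sqrt N\Lambda^3$ with probability $O(\Lambda^{-2})$. By (10) and Lemma 1, stopping because of $J$ has probability at most $N^{-10}\mathbb E\tau=O(N^{-7})$.

The first $m$ terms of the sum are $\tilde O(1)$. For $m\le t<\tau$, (6) gives $|Z(t)|\le2\sum_{i=0}^{m-1}J_{t-i}$, and also $D_{t-i-1}\le(1+m\Lambda^7)D_t$ for $0\le i<m$. The sum is thus $\tilde O(1+\sum_{t<\tau}J_{t+1}/D_t)$. By (11), each term $J_{t+1}/D_t$ has conditional mean $\tilde O(N^{-1/2})$. ∎

### C. The approximated chain

For a sequence $f(1),f(2),\dots$, write $F(j)=\sum_{i\le j}f(i)$ and $\nabla f(j)=f(j+1)-f(j)$. Call $f$ *regular* if $|\nabla^if(j)|\le Cj^{-1-i}$ for $i=0,1,2$, with $C$ independent of $N$. Define
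$$\mathcal Lf(j)=j^2f(j+1)-\Big(j(j+s)+\frac{\theta j^3}N\Big)f(j).$$
This is the generator, applied to $F$, of a chain with birth rate $j^2$ and death rate $j(j+s)+\theta j^3/N$. The next two lemmas are proved in Appendices A and B.

**Lemma 4.** *Let $R=1$ and let $f$ be regular. There is a function $\Phi$ of the state such that, from every state of $\mathcal G$, both $\Phi-F(D)$ and $\Phi'-F(D')$ are surely $\tilde O(N^{-1/2})$, and*
$$\frac N\beta\,\mathbb E[\Phi'-\Phi]=\mathcal Lf(D)+\tilde O(N^{-1/2}),\tag{12}$$
$$\frac N\beta\operatorname{Var}\Phi'=2D^2f(D)^2+O\Big(\frac{1+|Z|}D\Big)+\tilde O(N^{-1/2}).\tag{13}$$

**Lemma 5.** *Let $R=1$. There are positive regular sequences $f_1,f_2$, both $O(b/j^2)$, such that uniformly in $j\geq1$*
$$\mathcal Lf_1(j)=-1+O(1/b),\qquad\mathcal Lf_2(j)=-j/b+O(1/b),$$
$$jf_1(j)=1/\nu+O\big(1/j+\min(1,j/b)\big).$$
*Moreover $f_1(1)\to\sum_ia_i$, and*
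$$\nu F_1(\infty)=\ln b+\gamma+\frac1\nu+\frac12\Psi\Big(\frac\nu2\Big)+o(1),\qquad F_2(\infty)\to\frac{\pi\,\Gamma(\nu/2)}{4\,\Gamma((\nu+1)/2)}.$$

## VI. Metrics computation

### A. Proof of (1) and (2)

Start from a balanced state and sum (12) over $t<\tau$. For regular $f$ we have $F(0)=0$ and $|F|=O(\Lambda)$ on $[0,N]$, so $\mathbb E|F(D_\tau)|=O(1/\Lambda)$ by Lemma 3. Hence
$$-\frac\beta N\,\mathbb E\sum_{t<\tau}\mathcal Lf(D_t)=F(D_0)+O(1/\Lambda)+\tilde O(N^{-3/2}\,\mathbb E\tau).\tag{14}$$
Taking $f=f_1$ shows that $\mathbb E\tau=O(N\Lambda)$. The error in (14) is therefore $o(1)$ for every regular $f$. In particular,
$$\frac\beta N\mathbb E\tau=F_1(D_0)+o(1),\qquad\frac\beta{Nb}\mathbb E\sum_{t<\tau}D_t=F_2(D_0)+o(1).\tag{15}$$

Let $T^*$ be the maximum of $\mathbb ET$ over initial states. Lemmas 2 and 3 and the strong Markov property give
$$T^*\le O(N/\Lambda^2)+\frac N\beta\big(F_1(\infty)+o(1)\big)+O(\Lambda^{-2})T^*.\tag{16}$$
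Since $F_1(\infty)=O(\Lambda)$, this yields $T^*\le(N/\beta)(F_1(\infty)+o(1))$.

Conversely, start with all players discontent. With probability $1-O(N^{-10})$, the state at time $\sigma$ is balanced and $D_\sigma\ge2^{-2m-1}L$. In that case $F_i(\infty)-F_i(D_\sigma)=O(b/L)=o(1)$ for $i=1,2$. So (15) gives the matching lower bound, which proves (1).

For $M$, the initial phase contributes $O(N^{3/2}/\Lambda)=o(Nb)$. The same two steps, with the second identity of (15), prove (2). ∎

### B. Proof of (3)

By Lemma 2, it suffices to treat an arbitrary sequence of balanced initial states with $D_0\ge2^{-2m-1}L$. By Lemma 3, we may replace $T$ with $\tau$.

We first show that $D$ spends most of the time far from both 1 and $\sqrt N$. The sequences
$$e_c(j)=\frac{c}{(j+c-1)(j+c)}$$
are regular uniformly in $c\ge1$, and each sums to 1. With $y=\min(1,j/\sqrt N)$,
$$-\mathcal Le_1(j)\ge\frac1{3j},\qquad-\mathcal Le_{\sqrt N}(j)\ge\frac\theta4y^3 .$$
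Write $y_t=\min(1,D_t/\sqrt N)$. By (14), $\sum_{t<\tau}1/D_t$ and $\sum_{t<\tau}y_t^3$ have mean $O(N)$. Hölder's inequality then gives $\mathbb E\sum_{t<\tau}y_t=O(N\Lambda^{2/3})$.

Take $\Phi$ associated with $f_1$, and let $\mathcal F_t$ be the history up to time $t$. Set
$$\mathcal M=\sum_{t<\tau}\big(\Phi_{t+1}-\mathbb E[\Phi_{t+1}\mid\mathcal F_t]\big),$$
and let $\langle\mathcal M\rangle$ be the sum of the conditional variances. By (12) and Lemmas 3 and 5,
$$\mathcal M=\frac{\beta\tau}N-\frac\Lambda{2\nu}+O_P(1).\tag{17}$$
By (13), Lemmas 3 and 5, and the bounds just obtained,
$$\mathbb E\Big|\langle\mathcal M\rangle-\frac2{\nu^2}\frac{\beta\tau}N\Big|=o(\Lambda).\tag{18}$$
Thus $\mathbb E\mathcal M^2=O(\Lambda)$. Now (17) gives $\beta\tau/(N\Lambda)\to1/(2\nu)$, and (18) gives $\langle\mathcal M\rangle/\Lambda\to\nu^{-3}$, both in probability.

As $f_1(j)=O(1/j)$, an increment of $\mathcal M$ is $O(\ln(2+J))$. It is always $O(\Lambda)$, and by (10) it is $O(\ln\Lambda)$ outside an event of conditional probability at most $N^{-10}$. Hence $\mathcal M/\sqrt\Lambda$ satisfies the conditional Lindeberg condition.

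A square-integrable martingale array that satisfies this condition, and whose total conditional variance tends in probability to a constant, is asymptotically centered normal with that variance [16, Cor. 3.1]. We apply this to the sum truncated at $N^2$ terms, which equals $\mathcal M$ with probability $1-o(1)$. With (17), this proves (3). ∎

### C. Proof of Theorem 2(i)

Since $(j+s)w_j=jw_{j+1}$ and $a_j=1/(j^2w_{j+1})$, for all $R\le1$ we have
$$j(j+s)g_j-Rj^2g_{j+1}=1.\tag{19}$$

Let $R<1$ and write $g_j=\sum_{l\ge0}R^lw_ja_{j+l}$. Each product $w_ja_{j+l}$ is at most $j^{-2}$. When $j$ increases by one, it changes by a factor $1+O(1/j)$, uniformly in $l$. So $g_j=O(j^{-2})$ and $\nabla g_j=O(j^{-3})$, and $g$ is summable and regular.

Apply expansion (20) of Appendix A with $f=g$. Its $\Omega$ term is $\tilde O(N^{-3/2})$ by (11). With (4) and (19), we obtain in $\mathcal G$
$$\frac N\beta\,\mathbb E[F(D')-F(D)]=-1+O(|Z|/D)+\tilde O(N^{-1/2}).$$
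Summing over $t<\tau$ and using Lemma 3 gives $\beta\,\mathbb E\tau/N=F(D_0)+o(1)$. The argument around (16) now shows that both $\mathbb ET$ and $T^*$ equal $(N/\beta)(\sum_jg_j+o(1))$.

Finally, each block of $\lceil2T^*\rceil$ iterations reaches $D=0$ with conditional probability at least $1/2$. By Lemma 1, it contains $O(N\ln N)$ trials on average. Hence $\mathbb EM=O(N\ln N)$. ∎

### D. Proof of Theorem 3

Fix $K\ge 2$ and $N$, and consider the chain of moods and benchmarks of Section II-A. Let $\mathcal A$ be the set of states in which every player is content and receives its benchmark utility at the benchmark profile. Let $\mathcal O\subset\mathcal A$ consist of the collision-free ones.

*Excursions.* The unperturbed process can reach $\mathcal A$ from every state. Indeed, let each discontent player pick a resource that nobody else plays. That player is never disturbed again, so the actions eventually stop changing, and all players then align.

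Consequently the mean time to reach $\mathcal A$ stays bounded as $\epsilon\to0$, and mean occupation times before reaching it converge to their unperturbed values. By the strong Markov property, an excursion from $\mathcal A$ back to $\mathcal A$ contains at least $i$ experiments with probability $O(\epsilon^i)$. We use the standard formula
$$\Pi_\epsilon(E)=\sum_{z\in\mathcal A}\Pi_\epsilon(z)\,\mathbb E_z[\text{time spent in }E\text{ before returning to }\mathcal A].$$
An excursion without experiments has length 1, so $\Pi_\epsilon(\mathcal A)=1-O(\epsilon)$.

*Concentration on $\mathcal O$.* A single experiment lowers another player's utility for at most one iteration. It therefore creates no discontent and does not reduce the number of occupied resources. So an excursion reduces this number with probability $O(\epsilon^2)$. From $\mathcal A\setminus\mathcal O$, it increases this number with probability $\Omega(\epsilon^{1+\kappa})$, because a colliding player can adopt a free resource. Balancing the stationary flows of the chain observed on $\mathcal A$ across each level gives $\Pi_\epsilon(\mathcal A\setminus\mathcal O)=O(\epsilon^{1-\kappa})$.

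*Creation of discontent.* From $\mathcal O$, two experiments create discontent only if they hit the same player in consecutive iterations. This has probability
$$(1+O(\epsilon))\cdot K\epsilon\,\frac{K-1}{N-1}\cdot\frac{(K-1)\epsilon}{N-1},$$
and it leads to the state $(D,W_1)=(1,0)$. All other ways have total probability $O(\epsilon^3)$. Let $G_N(n)$ be the mean time that unperturbed TEL, started from $(1,0)$, spends at $D=n$. The excursion formula gives
$$\lim_{\epsilon\to0}\epsilon^{-2}\,\Pi_\epsilon(D=n)=\frac{K(K-1)^2}{(N-1)^2}\,G_N(n).$$

*Many players.* The state $(1,0)$ is balanced, and $\mathbb E[T-\tau]\le O(\Lambda^{-2})T^*=o(N)$. The regular sequence $f(j)=a_nw_j\mathbf 1_{j\le n}$ satisfies $\mathcal Lf(j)=-\mathbf 1_{j=n}+O(1/N)$. So (14) gives $G_N(n)/N\to f(1)=a_n$. Likewise, (15) and Lemma 5 give $\sum_{n\ge1}G_N(n)/N=\mathbb ET/N\to\sum_ia_i$. ∎

## VII. Comparison with the approximation in the literature

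The table evaluates the asymptotic formulas of Theorems 1 and 3 for TEL.

| $N-K$ | $\mathbb ET/N$ | $\mathbb EM/N^{3/2}$ | limit of $\Pi_\epsilon(D\ge2)/\Pi_\epsilon(D\ge1)$ |
|---|---|---|---|
| 0 | $\frac12\ln N+0.595$ | 1.392 | 0.392 |
| 1 | $\frac14\ln N+0.394$ | 0.886 | 0.225 |
| 2 | $\frac16\ln N+0.310$ | 0.696 | 0.156 |

A single spare resource halves the leading term of the convergence time.

In the reduced chain of [1], a discontent episode that starts from the optimum lasts $N/\nu$ iterations on average as $\epsilon\to0$. By Section VI-D, the true mean is asymptotic to $N\sum_ia_i$. The ratio is $\pi^2/6\approx1.64$ for $N=K$ and $\pi^2/2-15/4\approx1.18$ for $N=K+2$. The relative error on this duration therefore does not vanish with $\epsilon$. It is smaller with two spare resources, which agrees qualitatively with the better accuracy reported in [1] for that case.

## VIII. Conclusion

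With a fixed number of spare resources, and under Hypothesis 1, the watchful mood of unperturbed TEL is just enough to contain discontent. Players leave and settle at the same rate to leading order. As a result, convergence takes order $N\ln N$ iterations and $N^{3/2}$ trials, while arbitrarily close controllers take linear or exponential time. These results concern the unperturbed process, or the limit $\epsilon\to0$ taken first. They make no claim about regimes in which $\epsilon^{1/(2K)}$ stays away from zero as $K$ grows.

## Appendix A: Proof of Lemma 4

The current state is in $\mathcal G$, so $D/N^2=\tilde O(N^{-3/2})$. We repeatedly use that $1/j\le(1+|X|)/D$ for $j\ge\max(1,D-|X|)$.

### A. Expansion of $F$

This step holds for all $R\le1$. Put $\Omega=B(B-1)+S(S-1)-2BS$. Then $X^2=B+S+\Omega$ and $|\Omega|\le J^2\mathbf 1_{J\ge2}$.

Quadratic interpolation of $F$ at $D-1,D,D+1$ approximates $F(D')-F(D)$ by
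$$Xf(D)+\frac{X(X+1)}2\nabla f(D)=Bf(D+1)-Sf(D)+\frac\Omega2\nabla f(D).$$
The remainder vanishes for $|X|\le1$. Otherwise it is $O(J^6/D^3)$, by the bound on $\nabla^2f$. By (11),
$$\mathbb E[F(D')-F(D)]=f(D+1)\,\mathbb EB-f(D)\,\mathbb ES+\tfrac12\nabla f(D)\,\mathbb E\Omega+\tilde O(N^{-3/2}).\tag{20}$$

### B. Moments when $R=1$

Here $Y=D-Z$ with $Z=\tilde O(1)$, and $p=D/N-D^2/(2N^2)+\tilde O(D/N^2)$. By (4),
$$\mathbb EB=\frac\beta N\Big(D^2-DZ-\frac{D^3}{2N}\Big)+\tilde O\Big(\frac{D^2}{N^2}\Big),\qquad\mathbb ES=\frac\beta N\Big(D(D+s)-\frac{D^3}N\Big)+\tilde O\Big(\frac{D^2}{N^2}\Big).\tag{21}$$

Fix two distinct resources, and require of each either that it is tried or that it is tried exactly once. Any such event has probability between $D(D-1)N^{-2}(1-2/N)^{D-2}$ and $D(D-1)N^{-2}$. Summing over ordered pairs of resources, each of $\mathbb EB(B-1)$, $\mathbb ES(S-1)$ and $\mathbb EBS$ equals
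$$\beta^2\big(D^2+\tilde O(D)\big)\frac{D(D-1)}{N^2}\big(1+O(D/N)\big).$$
The main terms cancel in $\Omega$, leaving $\mathbb E\Omega=\tilde O(D^3/N^2)$.

Let $\chi(j)=jf(j+1)$, which is bounded. Then (20) and (21) give
$$\frac N\beta\mathbb E[F(D')-F(D)]=D^2f(D+1)-D(D+s)f(D)+\frac{D^3}{2N}f(D)-\chi(D)Z+\tilde O(N^{-1/2}).\tag{22}$$

### C. Elimination of $Z$

Up to errors $\tilde O(N^{-1/2})$, equations (4) and (21) give
$$\mathbb EX=0,\qquad\mathbb EB=\frac{\beta D^2}N,\qquad\mathbb EH=D-\frac{3D^2}{2N},\qquad\mathbb EH_k=\frac{D^2}N.$$
To the same accuracy, $\mathbb EZ_1'=(\frac32+\beta)D^2/N$ and $\mathbb EZ_{k+1}'=Z_k+D^2/N$.

Let $Q=\sum_kA_kZ_k$. Since $A_1=1$ and $\sum_kA_k=\theta-\beta$,
$$\mathbb EQ'-Q=\Big(\theta+\frac12\Big)\frac{D^2}N-Z+\tilde O(N^{-1/2}).\tag{23}$$
Define
$$\Phi=F(D)-\frac\beta N\chi(D)Q.$$
We have $|Q|=\tilde O(1)$, $|Q'|\le\tilde O(1)+O(J)$ and $J\le D$. This gives the claimed bounds on $\Phi-F(D)$ and $\Phi'-F(D')$.

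Regularity gives $|\chi(D')-\chi(D)|=O(J^2/D)$. By (11), $\mathbb E|(\chi(D')-\chi(D))Q'|=\tilde O(N^{-1/2})$. Now subtract $\chi(D)$ times (23) from (22), and use $\chi(D)=Df(D)+O(1/D)$. This proves (12).

### D. Variance

Treating $|X|\le1$ and $|X|\ge2$ separately, regularity gives
$$(F(D')-F(D))^2=X^2f(D)^2+O\big((B+J^8\mathbf 1_{J\ge2})/D^3\big).$$
By (21) and the bound on $\mathbb E\Omega$,
$$\mathbb EX^2=\frac{2\beta D^2}N+O\Big(\frac{D(1+|Z|)}N\Big)+\tilde O\Big(\frac{D^3}{N^2}\Big).$$
With (11) and $\mathbb EB\le D(D+|Z|)/N$, it follows that $(N/\beta)\,\mathbb E(F(D')-F(D))^2$ equals the right side of (13), which is $\tilde O(1)$.

The increment of $\Phi-F(D)$ has second moment $\tilde O(N^{-2})$, and $(\mathbb E[\Phi'-\Phi])^2=\tilde O(N^{-2})$. By the Cauchy–Schwarz inequality, $\operatorname{Var}\Phi'$ differs from $\mathbb E(F(D')-F(D))^2$ by $\tilde O(N^{-3/2})$. This proves (13). ∎

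## Appendix B: Proof of Lemma 5

### A. The sequence $g$ for $R=1$

From $w_j=(1+O(1/j))\,j^s/s!$ we get $g_j=1/(\nu j)+O(j^{-2})$. By (19), $\nabla g_j=sg_j/j-j^{-2}$, so $g$ is regular. Using $\sum_{j\le n}w_j=nw_{n+1}/\nu$ and exchanging sums,
$$\nu\sum_{j\le n}g_j=\sum_{i\le n}\frac1i+ng_{n+1}=\ln n+\gamma+\frac1\nu+o(1).\tag{24}$$

### B. The sequence $f_1$

Let $\xi$ have density $\nu u^{-\nu-1}$ on $(1,\infty)$. For $x>0$, put $z=x^2(\xi^2-1)$ and
$$h(x)=\mathbb Ee^{-z}=\nu x^\nu e^{x^2}\int_x^\infty y^{-\nu-1}e^{-y^2}\,dy.$$
Differentiation gives
$$xh'=(\nu+2x^2)h-\nu.\tag{25}$$
We have $xh'=-2\mathbb E[ze^{-z}]$, $x^2h''=\mathbb E[(4z^2-2z)e^{-z}]$ and $\mathbb E\min(1,z)\le2x$. Hence $1-h$, $xh'$ and $x^2h''$ are $O(\min(1,x))$. By (25), so is $x^2h$.

Set $f_1(j)=g_jh(j/b)$. These bounds give regularity, the estimate $f_1(j)=O(b/j^2)$, the estimate on $jf_1(j)$, and $f_1(1)\to g_1=\sum_ia_i$.

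With $x=j/b$ we have $\theta j^3/N=2x^2j$. By (19), Taylor's formula and (25),
$$\begin{aligned}\mathcal Lf_1(j)&=-h(x)+j^2g_{j+1}\big(h(x+1/b)-h(x)\big)-2x^2jg_jh(x)\\&=-h+\frac{xh'-2x^2h}\nu+O(1/b)=-1+O(1/b).\end{aligned}$$

The function $\phi(x)=(h(x)-\mathbf 1_{x\le1})/x$ is bounded, piecewise continuous and $O(x^{-3})$. Convergence of Riemann sums therefore gives
$$\nu F_1(\infty)=\nu\sum_{j\le b}g_j+\int_0^\infty\phi(x)\,dx+o(1).$$
For $c>0$,
$$\int_0^\infty\big(e^{-cx^2}-\mathbf 1_{x\le1}\big)\frac{dx}x=-\frac{\gamma+\ln c}2,$$
and the integral of the absolute value is $O(1+|\ln c|)$. The variable $\xi^{-2}$ has law $\mathrm{Beta}(\nu/2,1)$, so $\mathbb E\ln(\xi^2-1)=-\gamma-\Psi(\nu/2)$. Fubini's theorem gives $\int_0^\infty\phi=\frac12\Psi(\nu/2)$. With (24), this is the stated value of $F_1(\infty)$.

### C. The sequence $f_2$

Let
$$\ell(x)=\int_1^\infty u^{-\nu}e^{-x^2(u^2-1)}\,du=x^se^{x^2}\int_x^\infty y^{-\nu}e^{-y^2}\,dy,$$
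so that $x\ell'=(s+2x^2)\ell-1$.

With $z=x^2(u^2-1)$ we have $u^{-\nu}du\le dz/(2(z+x^2))$. Hence $\ell=O(\min(x^{-1},x^{-2}))$, while $x\ell'$ and $x^2\ell''$ are $O(\min(1,x^{-2}))$. The sequence $f_2(j)=\ell(j/b)/b$ is thus regular and $O(b/j^2)$. At $x=j/b$,
$$\mathcal Lf_2(j)=x^2\ell'-(s+2x^2)x\ell+O(1/b)=-x+O(1/b).$$
Finally, $\ell$ is decreasing, so its Riemann sums converge:
$$F_2(\infty)\to\int_0^\infty\ell(x)\,dx=\frac{\sqrt\pi}2\int_1^\infty\frac{du}{u^\nu\sqrt{u^2-1}}=\frac{\pi\,\Gamma(\nu/2)}{4\,\Gamma((\nu+1)/2)}.\qquad∎$$
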